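# Restricted Isometries of Optimal Order for Symmetric Norms: A Classification with Applications in Functional Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $\ell_2$ and $\ell_1$ norms, there are matrices with $O(k\log(en/k))$ rows that preserve the norm of every $k$-sparse vector in $\mathbb R^n$ up to a constant factor. Allen-Zhu, Gelashvili and Razenshteyn showed that this fails for $\ell_p$ when $1<p<\infty$ and $p\ne2$. Upadhyay (arXiv:1410.2470) proposed an explanation: restricted isometries of optimal order should yield a Johnson-Lindenstrauss lemma, and hence force the norm to be nearly Euclidean.

We determine how far this principle holds for symmetric sequence norms, with the same norm on both sides and constant distortion. Such a norm has restricted isometries of optimal order, for all $k\le n$, if and only if it is equivalent to $\ell_2$ or to $\sum_i x_i^*/w(i)$, where $x^*$ is the decreasing rearrangement of $|x|$, $\log w(e^z)$ is concave and nondecreasing, and $w(t)=O(\log t)$. The principle is therefore true in its strongest form for reflexive symmetric spaces, where only $\ell_2$ survives. It fails for a continuum of other norms. For example, $\sum_i x_i^*/\log^\gamma(ei)$, $\gamma\ge0$, has such matrices exactly when $\gamma\le1$.

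We also show that $k^{1+o(1)}$ rows for $n=k^{10}$ already force a symmetric norm to be equivalent to $\ell_2$, or to be within a factor $k^{o(1)}$ of $\ell_1$ on $\mathbb R^k$.

**Keywords.** Restricted Isometry Property, Symmetric Norms, Johnson-Lindenstrauss Lemma, Lorentz Spaces.

## 1 Introduction

A matrix has the restricted isometry property (RIP) if it preserves the length of all sparse vectors. The property was introduced for the Euclidean norm [CT05], where it underlies much of compressed sensing. It makes sense for any norm that treats all coordinates alike.

**Definition 1.** A *symmetric norm* is a norm on the finitely supported real sequences that is invariant under permutations and sign changes and has $\|e_1\|=1$. An $r\times n$ matrix $\Phi$ is *$(k,D)$-RIP* for this norm if
$$\|x\|\le\|\Phi x\|\le D\|x\|$$
for every $x\in\mathbb R^n$ with at most $k$ nonzero entries. The norm has *optimal RIP* if there are constants $C,D$ such that, for all $1\le k\le n$, some $(k,D)$-RIP matrix has $n$ columns and at most $Ck\log(en/k)$ rows.

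Gaussian matrices show that $\ell_2$ has optimal RIP [CT05, BDDW08], and expanders show that $\ell_1$ does [BGIKS08]. For every other fixed finite $p$, about $k^p$ rows are needed when $n$ is large [AGR15].

In his discussion of functional analysis, Upadhyay [Upa14] suggests a structural reason for this lower bound. Krahmer and Ward [KW11] turn RIP matrices into Johnson-Lindenstrauss maps. Johnson and Naor [JN10] prove that a space with a linear Johnson-Lindenstrauss lemma is almost Euclidean, and so super-reflexive by a theorem of Pisier [Pis75].

Read as a statement about general norms, this chain says that optimal RIP is a Euclidean phenomenon. Its first link, however, is a theorem about $\ell_2$, and $\ell_1$ breaks it. This leaves two questions. Is $\ell_1$ the only exception? And are there almost Euclidean examples other than $\ell_2$, as there are in the setting of Johnson and Naor? For symmetric norms, the answer to both is no.

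> **Theorem** (Informal). Up to equivalence, the symmetric norms with optimal RIP are $\ell_2$ and an explicit family of ordered weighted $\ell_1$ norms. On $\mathbb R^k$ these norms are within a factor $O(\log k)$ of $\ell_1$, and this factor is attained.

### 1.1 Contributions and Techniques

**The classification.** The following weights describe all the non-Euclidean examples.

**Definition 2.** A function $w:[1,\infty)\to[1,\infty)$ is *admissible* if $z\mapsto\log w(e^z)$ is concave, $w(t)\le t$, and $w(t)=O(\log(et))$. Its *Lorentz norm* is
$$\|x\|_w=\sum_{i\ge1}\frac{x_i^*}{w(i)},$$
where $x_1^*\ge x_2^*\ge\cdots$ are the absolute values of the entries of $x$.

**Theorem 1.** A symmetric norm has optimal RIP if and only if it is equivalent to $\|\cdot\|_2$ or to $\|\cdot\|_w$ for an admissible $w$.

*Example 1.* Let $w(t)=\log^\gamma(et)$. For $0\le\gamma\le1$ this weight is admissible, and $\gamma=0$ gives $\ell_1$. For $\gamma>1$, the all-ones vector of length $k$ has norm of order $k/\log^\gamma k$. This is too large for $\ell_2$ and too small for any admissible weight. Optimal RIP thus holds at $\gamma=1$ and fails for every larger $\gamma$.

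**A polynomial gap.** The isolation of $\ell_2$ persists if we allow more rows.

**Theorem 2.** Suppose that, for some fixed $D$ and all large $k$, a symmetric norm has a $(k,D)$-RIP matrix with $k^{10}$ columns and $k^{1+o(1)}$ rows. Then either the norm is equivalent to $\|\cdot\|_2$, or $\|e_1+\dots+e_k\|=k^{1-o(1)}$.

| Norm | Rows at constant distortion | Reference |
|---|---|---|
| $\ell_2$ | $O(k\log(en/k))$ | [CT05] |
| $\ell_1$ | $O(k\log(en/k))$ | [BGIKS08] |
| $\ell_p$, $1<p<\infty$, $p\neq2$ | $\widetilde\Theta(k^p)$ for large $n$ | [AGR15] |
| Lorentz norm, admissible weight | $O(k\log(en/k))$ | This paper |
| Symmetric, equivalent neither to $\ell_2$ nor to an admissible Lorentz norm | not $O(k\log(en/k))$ | This paper |

*Table 1: Comparison with known bounds.*

**Proof technique.** Our matrices have two blocks. An expander handles the smallest entries of the input. A matrix with independent heavy-tailed entries handles the rest. The law of these entries solves a triangular linear system, and concavity of $\log w(e^z)$ makes the solution nonnegative.

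The impossibility proof starts from a counting argument: with so few rows, the image of a typical sparse vector must use many of them. This produces a scale $u$, where roughly $u^2$ of $k$ random columns overlap in a typical row. Testing the matrix on shorter vectors shows that $u$ is close to $1$, as for an expander, or close to $\sqrt k$, as for a Gaussian matrix. In the first case we recover the weight $w$. In the second, a central limit argument shows that the norm is Euclidean on flat vectors, and the RIP matrix itself makes any fixed vector flat.

### 1.2 Related Works

The closest work is that of Allen-Zhu, Gelashvili and Razenshteyn [AGR15]. We borrow their observation that most columns of a RIP matrix have only small entries. Their proof then compares sums of powers of the entries, which is specific to $\ell_p$. It gives the exponent $p$, whereas Theorem 2 gives no explicit exponent.

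The $\ell_1$ lower estimate for our expander block is the argument of Berinde et al. [BGIKS08]. They also treat $\ell_p$ with $p$ tending to $1$ with the dimension, while our norms are fixed. Indyk and Razenshteyn [IR13] show that optimal RIP matrices for $\ell_1$ are essentially sparse.

Friedland and Guédon [FG11] use heavy-tailed matrices to embed the sparse vectors of $\ell_p$, $1<p<2$, into $\ell_1$, and they also stack two operators. Krahmer and Ward [KW14] embed norms interpolating between $\ell_1$ and $\ell_2$ into $\ell_1$. In these results the target norm differs from the source norm. Backurs et al. [BIPRW16] study randomized sparse recovery for general norms, which does not require a restricted isometry.

We use several classical ideas. Independent random variables generate Orlicz norms [BD69], and Lorentz and Orlicz norms can coincide [Lor61]. Log-convexity gives positive solutions of convolution equations [Kal28]. Lemma 16 is in the spirit of the inequalities of Kwapień and Schütt [KS85], and its proof uses a first-moment estimate of the kind due to Klass [Kla80]. We prove the forms that we need.

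**Organization of the paper.** Section 2 fixes notation and tools. Section 3 constructs the matrices. Section 4 proves Theorem 2 and the "only if" part of Theorem 1. Section 5 returns to the Johnson-Lindenstrauss lemma, and Section 6 lists open problems.

## 2 Preliminaries and Notations

Logarithms are natural. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the norm and on $C,D$, but not on dimensions or vectors. We write $\mathbf 1_S$ for the indicator vector of $S$ and $T_t(y)=y_1^*+\dots+y_t^*$.

For a symmetric norm, let $\varphi(s)=\|e_1+\dots+e_s\|$, with $\varphi(0)=0$, and interpolate linearly between integers. Put $g(t)=t/\varphi(t)$. Both functions are nondecreasing, so for $u\ge1$,
$$\varphi(t)\le\varphi(ut)\le u\varphi(t),\qquad g(t)\le g(ut)\le ug(t).\tag{1}$$
The Ky Fan dominance theorem says that $\|y\|\le\|z\|$ whenever $T_t(y)\le T_t(z)$ for all $t$. Comparing $y$ with multiples of $e_1+\dots+e_t$ gives, for integers $t\ge1$,
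$$y_t^*\varphi(t)\le \frac{T_t(y)}{g(t)}\le\|y\|\le\max\Big\{\varphi(t)\|y\|_\infty,\ \frac{\|y\|_1}{g(t)}\Big\}.\tag{2}$$
The triangle inequality and $\varphi(i)-\varphi(i-1)\le1/g(i)$ give
$$\|y\|\le\sum_i(y_i^*-y_{i+1}^*)\varphi(i)\le\sum_i\frac{y_i^*}{g(i)}.\tag{3}$$
By the usual volume bound, for $0<t\le r$, the vectors in $\mathbb R^r$ of norm at most $R$ with at most $t$ nonzero entries can be covered by
$$\big((er/t)(1+2R/\delta)\big)^t\tag{4}$$
balls of radius $\delta$.

We call a function $f$ that obeys (1) *steady* if $f(t\log(et))\lesssim f(t)$ for $t\ge1$. By iteration, a steady function changes by a bounded factor when its argument is multiplied or divided by $O(\log^a(et))$, for any fixed $a$, provided the argument stays at least $1$.

Let $w$ be admissible. Then $W(z)=\log w(e^z)$ is concave, vanishes at $0$, and has slopes in $[0,1]$. Hence, for $d\ge1$ and $1\le s\le k$,
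$$w(sd)\le w(s)w(d),\qquad\frac{w(kd)}{w(k)}\le\frac{w(sd)}{w(s)}.\tag{5}$$
Moreover $w$ is steady, because $W(z+\log(1+z))-W(z)\le W(z)\log(1+z)/z=O(1)$.

Besides Hoeffding's inequality and Khintchine's inequality $\mathbb E|\sum\pm a_i|\ge\|a\|_2/\sqrt2$, we use three standard results.

**Theorem 3** (Contraction and Bernstein inequalities [LT91, BLM13]). Let $b_1,\dots,b_r\in\mathbb R^n$ have i.i.d. symmetric entries, bounded by $K$ and of variance $\sigma^2$. Let $F$ be $\Lambda$-Lipschitz with $F(0)=0$. Then
$$\mathbb E\sup_{\|x\|_1\le R}\Big|\sum_i\big(F(\langle b_i,x\rangle)-\mathbb EF(\langle b_i,x\rangle)\big)\Big|\le4\Lambda R\,\mathbb E\Big\|\sum_ib_i\Big\|_\infty\lesssim\Lambda R\big(\sigma\sqrt{r\log 2n}+K\log2n\big).$$

**Theorem 4** (Efron-Stein inequality [BLM13]). Let $Z$ be a square-integrable function of independent random variables, and let $Z^{(l)}$ be its value after the $l$-th variable is resampled. Then $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z^{(l)})_+^2$.

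**Theorem 5** (Berry-Esseen bound for Lipschitz functions [CGS11]). Let $Z$ be a sum of independent centred random variables bounded by $K$, and let $G$ be a centred Gaussian with the same variance. Then $|\mathbb EF(Z)-\mathbb EF(G)|=O(K)$ for every $1$-Lipschitz $F$.

## 3 A Distribution over Random Matrices for Lorentz Norms

Fix an admissible $w$. Together with the Gaussian construction for $\ell_2$, the next theorem gives the "if" part of Theorem 1.

**Theorem 6.** For all $1\le k\le n$, the matrix $\Phi$ of Figure 1 has $O(k\log(en/k))$ rows. With positive probability, it satisfies $\|\Phi x\|_w\asymp\|x\|_w$ for all $k$-sparse $x$.

Define an even function $M$ by $M(0)=0$, $M(t)=t/w(1/t)$ for $0<t\le1$, and $M(t)=t^2$ for $t\ge1$. The function $\log M(e^z)$ is convex with slopes in $[1,2]$. It follows that $M$ is convex, that $M(2t)/M(t)$ is nondecreasing for $t>0$, that $M$ is $(2M(t)/t)$-Lipschitz on $[-t,t]$, and that
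$$uM(t)\le M(ut)\le u^2M(t)\qquad(u\ge1).\tag{6}$$
Write $\mathcal M(x)=\sum_iM(x_i)$.

> **Construction of $\Phi$.** Let $K$ be a large absolute integer constant, and let $k_0$ be a large constant depending on $w$. Put $L=\lceil\log(en/k)\rceil$ and $d=KL$.
>
> 1. Each of $2n$ columns throws $d$ balls independently and uniformly into $Kkd$ bins. Discard each column that has a ball in a bin holding more than $10de^L$ balls, and keep $n$ of the others. Let $H_{ij}$ be the number of balls of column $j$ in bin $i$. Set $A=\dfrac{w(kd)}{d\,w(k)}H$. If $k<k_0$, output $\Phi=A$.
> 2. Let $r=kL$, and define $\lambda>0$ by $M(\lambda)=1/r$. Let $m$ be the largest integer with $2^m\le k/\log^6k$. Define $p_m,\dots,p_0$ by
> $$r\sum_{j=i}^mp_jM(2^{j-i}\lambda)=M(2^{-i})\qquad(0\le i\le m).\tag{7}$$
> 3. Let $\xi$ take each of the values $\pm2^j\lambda$ with probability $p_j/2$, and the value $0$ otherwise. Let $B$ be an $r\times n$ matrix of independent copies of $\xi$. Output $\Phi=\begin{pmatrix}A\\B\end{pmatrix}$.
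>
> *Figure 1: The construction.*

We first relate $\mathcal M$ to the norm and then treat the two blocks.

**Lemma 7.** If $\|x\|_w=1$, then $\mathcal M(x)\asymp1$. Consequently, by (6), $\mathcal M(x)\lesssim1$ if and only if $\|x\|_w\lesssim1$, and likewise for $\gtrsim$.

*Proof.* We have $x_i^*\le w(i)/i\le1$. By steadiness, $w(1/x_i^*)\ge w(i/w(i))\gtrsim w(i)$ for nonzero entries, so $\mathcal M(x)\lesssim1$.

For a small constant $c$, the indices with $x_i^*<c/(i\log^2(ei))$ contribute at most $1/2$ to $\|x\|_w$. All other indices have $w(1/x_i^*)\lesssim w(i)$, so $\mathcal M(x)\gtrsim1$. ∎

### 3.1 The Expander Block

**Lemma 8.** With positive probability, Step 1 leaves at least $n$ columns and every $k$-sparse $x$ satisfies
$$\|x\|_1/w(k)\lesssim\|Ax\|_w\lesssim\|x\|_w.$$

*Proof.* The bin of a given ball has expected load at most $1+2n/(Kk)\le e^L$. So a column is discarded with probability at most $1/10$, and at least $n$ columns remain with probability at least $4/5$.

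For a set $S$ of $s\le k$ columns, let $y_i$ count its balls in bin $i$, and put
$$\Psi(S)=\sum_i\sum_{j=0}^{y_i-1}\log(1+jKk/s).$$
Throw the $sd$ balls one at a time. After $l$ balls, the next one multiplies $e^{\Psi(S)}$ by a factor of conditional mean $1+l/(sd)\le2$. Hence $\mathbb Ee^{\Psi(S)}\le2^{sd}$. There are at most $(2en/s)^s$ sets of size $s$. By Markov's inequality, the bound
$$\Psi(S)\le s\big(d+\log(k/s)\big)\tag{8}$$
fails for one of them with probability at most $(2e^L(2/e)^d)^s\le10^{-s}$. So with positive probability enough columns remain and (8) holds for all $S$. Fix such an outcome.

*Lower bound.* The number of collisions $c(S)=\sum_i(y_i-1)_+$ satisfies
$$c(S)\le\frac{\Psi(S)}{\log(Kk/s)}\le\frac{sd}{\log K}+s\le\frac{sd}4.$$
Order the columns in the support of $x$ by decreasing $|x_j|$, and throw their balls in this order. Let $c_j$ count the balls of column $j$ that land in an occupied bin. The first $s$ of these numbers sum to at most $sd/4$, so
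$$\|Hx\|_1\ge d\|x\|_1-2\sum_jc_j|x_j|\ge d\|x\|_1/2.$$
Therefore $\|Ax\|_w\ge\|Ax\|_1/w(Kkd)\ge\|x\|_1/(2Kw(k))$.

*Upper bound.* Let $S$ consist of $s\le k$ kept columns, and put $N=sd$. We claim that $\sum_iy_i\log y_i\le4N$.

- If $\log(k/s)\le d$, the sum is at most $2\sum_i\log y_i!\le2\Psi(S)\le4N$.
- Otherwise (8) gives $c(S)\le2s$. Since $\log y_i\le\log(10de^L)\le d$, the sum is at most $2c(S)d\le4N$.

The vector $y=H\mathbf 1_S$ has at most $N$ nonzero entries. By (5), $1/w(i)\le w(N/i)/w(N)\lesssim\log(eN/i)/w(N)$ for $i\le N$. Applying $ab\le a\log a+e^b$ with $a=y_i^*$ and $b=\frac12\log(eN/i)$, we get
$$\|y\|_w\lesssim\frac1{w(N)}\sum_{i\le N}\Big(y_i^*\log y_i^*+\sqrt{eN/i}\Big)\lesssim\frac N{w(N)}.$$
The second inequality in (5) now gives
$$\|A\mathbf 1_S\|_w\lesssim\frac{s\,w(kd)}{w(k)w(sd)}\le\frac s{w(s)}\le\|\mathbf 1_S\|_w.$$
Finally, $|Ax|\le A|x|$ entrywise. The vector $|x|$ is a nonnegative combination of indicators of nested sets, and $\|\cdot\|_w$ is additive on this combination. The upper bound follows. ∎

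### 3.2 The Heavy-Tailed Block

Assume $k\ge k_0$. Then $M(\log^2k/k)\ge\log^2k/(kw(k))\ge1/r$, so
$$\lambda\le\log^2k/k\le2^{-m}.\tag{9}$$

**Lemma 9.** The $p_j$ are nonnegative, $p_j\le M(2^{-j})$, and $\sum_jp_j\le1$. If $\mathcal M(x)=1$ and $Z=\sum_jx_j\xi_j$, with independent copies $\xi_j$ of $\xi$, then
$$\frac1{20}\sum_{j:\,|x_j|\ge2^{-m}}M(x_j)\le r\,\mathbb EM(Z)\lesssim1.$$

*Proof.* The coefficient of $p_i$ in the $i$-th equation of (7) is $1$, so $p_m>0$. Let $i<m$, and suppose $p_j\ge0$ for all $j>i$. By (9), $2^{j-i-1}\lambda\le2^{-i-1}$. Since $M(2t)/M(t)$ is nondecreasing,
$$r\sum_{j>i}p_jM(2^{j-i}\lambda)\le\frac{M(2^{-i})}{M(2^{-i-1})}\;r\sum_{j>i}p_jM(2^{j-i-1}\lambda)=M(2^{-i}).$$
Thus $p_i\ge0$. All coefficients in (7) are at least $1$, so $\sum_{j\ge i}p_j\le M(2^{-i})$. This proves the first assertion.

For $0<t\le1$, let $a(t)=r\,\mathbb E[M(t\xi);\,|t\xi|\ge\lambda]$. This function is nondecreasing and vanishes for $t<2^{-m}$. By (7), it equals $M(t)$ at $t=1,\frac12,\dots,2^{-m}$. By (6),
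$$\Pr[|t\xi|\ge\lambda]\le a(t)\le4M(t),\qquad\text{and}\qquad a(t)\ge M(t)/4\ \text{ if }t\ge2^{-m}.$$
Also, $p_j\le2^{-j}/w(2^j)$ and (5) give
$$\mathbb E[(t\xi)^2;\,|t\xi|<\lambda]\le\lambda^2M(t)\sum_{j:\,2^jt<1}2^jt\;w\big(1/(2^jt)\big)\lesssim\lambda^2M(t).$$

Now let $\mathcal M(x)=1$, so that $\|x\|_\infty\le1$. Let $Z_j'$ equal $x_j\xi_j$ if $|x_j\xi_j|\ge\lambda$, and $0$ otherwise. Put $Z'=\sum_jZ_j'$ and $Z''=Z-Z'$. Let $\nu_j$ count the nonzero $Z_l'$ with $l\ne j$. It is independent of $Z_j'$, and $\mathbb E\nu_j\le4$.

For the upper bound, convexity and (6) give $M(Z')\le\sum_j(1+\nu_j)M(Z_j')$, so $r\,\mathbb EM(Z')\le20$. Next, $rM(Z'')\le1+(Z''/\lambda)^2$. The variable $Z''$ is a sum of independent symmetric terms, so $\mathbb E(Z'')^2\lesssim\lambda^2$. The bound follows from $M(Z)\le2M(Z')+2M(Z'')$.

For the lower bound, condition on all $|\xi_j|$ and on the sign of a largest term of $Z$. Jensen's inequality gives $\mathbb EM(Z)\ge\mathbb E\max_jM(Z_j')$. By independence and Jensen's inequality again,
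$$r\,\mathbb E\max_jM(Z_j')\ge r\sum_j\mathbb E\frac{M(Z_j')}{1+\nu_j}\ge\frac15\sum_{j:\,x_j\neq0}a(|x_j|).$$
The lower bound on $a(t)$ finishes the proof. ∎

*Proof of Theorem 6.* For $k<k_0$, Lemma 8 suffices. Otherwise, by homogeneity, we need only consider the set $\mathcal T$ of $k$-sparse $x$ with $\mathcal M(x)=1$. On $\mathcal T$ we have $\|x\|_w\asymp1$ and $\|x\|_1\le w(k)\|x\|_w\lesssim\log k$.

For $x\in\mathcal T$, each entry of $Bx$ has absolute value at most $2^m\lambda\|x\|_1\le\tau$, where $\tau=\lambda k/\log^2k\le1$. By (5), the Lipschitz constant of $M$ on $[-\tau,\tau]$ is at most
$$\frac2{w(1/\tau)}\le\frac{2w(k)}{w(1/\lambda)}=\frac{2w(k)}{r\lambda}.$$
Furthermore $|\xi|\le2^m\lambda$, $\mathbb E\xi^2\le2^{m+1}\lambda^2$, and $2^m\log2n\lesssim r/\log^5k$. We apply Theorem 3 to $M$, extended by a constant outside $[-\tau,\tau]$, and obtain
$$\mathbb E\sup_{x\in\mathcal T}\big|\mathcal M(Bx)-\mathbb E\mathcal M(Bx)\big|\lesssim\frac{\log k}{r\lambda}\cdot\log k\cdot\frac{r\lambda}{\log^{5/2}k}=\frac1{\sqrt{\log k}}.$$
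If $k_0$ is large, the supremum is at most $1/80$ with probability at least $1/2$. Fix such a $B$, and fix $A$ as in Lemma 8.

Lemmas 7, 8 and 9 give $\|\Phi x\|_w\lesssim1$ on $\mathcal T$. If the entries with $|x_j|\ge2^{-m}$ contribute at least $1/2$ to $\mathcal M(x)$, then $\mathcal M(Bx)\ge1/80$, and so $\|Bx\|_w\gtrsim1$. Otherwise steadiness gives
$$\frac12\le\sum_{j:\,|x_j|<2^{-m}}M(x_j)\le\frac{\|x\|_1}{w(2^m)}\lesssim\frac{\|x\|_1}{w(k)}\lesssim\|Ax\|_w.$$
In both cases $\|\Phi x\|_w\gtrsim1$. ∎

## 4 Impossibility for All Other Symmetric Norms

In this section $\|\cdot\|$ is an arbitrary symmetric norm.

### 4.1 The Scale of a RIP Matrix

Let $k\ge2$, and let $\Phi$ be an $r\times n$ matrix that is $(2k,D)$-RIP, with
$$n\ge\max\{k^{10},2rk\}.\tag{10}$$
Each row has fewer than $k$ entries of absolute value above $\eta=D/g(k)$. Otherwise a signed sum of $k$ columns would have an entry above $D\varphi(k)$. So there is a set $J$ of at least $n/2$ columns whose entries are all at most $\eta$ in absolute value.

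Let $V,V_1,\dots,V_k$ be independent, each a uniformly random column from $J$ with a random sign. The column indices of $V_1,\dots,V_k$ are distinct with probability at least $1-k^2/n$.

**Lemma 10.** Suppose also that $r\le\kappa k\log n$ with $\kappa\ge1$, and put $L=r/k$. There are $u\in[1,\sqrt k]$ and $1\le Q\lesssim\kappa^6\log^3(2u)$ such that
$$g(kL)\le QLu,\tag{11}$$
$$\frac{g(sLu^2)}{g(s)}\ge\frac uQ\cdot\frac{g(kL)}{g(k)}\qquad\text{for all real }1\le s\le k/u^2.\tag{12}$$

*Proof.* Put $h=\varphi(k)/(4\varphi(r))$ and $\theta=1/(3000D\kappa^2)$.

*Typical images use many rows.* Consider vectors $x\in\{0,\pm1\}^J$ with exactly $k$ nonzero entries. Split $\Phi x$ into a head, made of the entries above $h$ in absolute value, and a tail. The head has norm at most $D\varphi(k)$, and the tail has norm at most $\varphi(k)/4$. Call $x$ *concentrated* if its head has at most $\theta r$ entries.

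By (4), the heads of the concentrated vectors are covered by $(17eD/\theta)^{\theta r}$ balls of radius $\varphi(k)/8$. This number is at most $n^{k/8}$, since $\theta\log(17eD/\theta)\le\sqrt{17eD\theta}\le1/(8\kappa)$.

If the heads of $x$ and $x'$ lie in one ball, then $\|x-x'\|\le\|\Phi(x-x')\|\le\frac34\varphi(k)$. So their supports share more than $k/2$ elements. The probability that at least $k/2$ of our $k$ random indices fall in a given $k$-set is at most $2^k(2k/n)^{k/2}\le n^{-k/4}$.

Hence the indices are distinct and form a concentrated vector with probability at most $n^{-k/8}\le1/4$. It follows that, with probability at least $1/2$, the vector $Y=V_1+\dots+V_k$ has more than $\theta r$ entries above $h$ in absolute value.

*Choosing the scale.* Let $\pi_{ij}=\Pr[|V(i)|>2^{-j}h]$. Truncation at $h$ and Chebyshev's inequality give
$$\Pr[|Y(i)|>h]\le k\,\mathbb E\min\{V(i)^2/h^2,1\}\le4k\sum_{j\ge0}4^{-j}\pi_{ij}.$$
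Therefore $\sum_j\sum_i\min\{1,k4^{-j}\pi_{ij}\}\ge\theta r/8$. So for some $j\ge0$, writing $v=2^j$ and $\pi_i=\pi_{ij}$,
$$\sum_i\min\{1,k\pi_i/v^2\}\ge\rho r,\qquad\text{where }\rho=\frac\theta{16(j+1)^2}.\tag{13}$$
In particular $v^2\le k/\rho$. Set $u=\min\{v,\sqrt k\}$ and $Q=32D\rho^{-3/2}$, so that $v\le u/\sqrt\rho$. The bound $v^2\le k/\rho$ also implies $2^j\le36k/\theta$. For either value of $u$ we get $j+1\lesssim\kappa\log(2u)$, which gives the stated bound on $Q$.

By (13), some $\pi_i$ is positive, so $h/v\le\eta$. This says that $g(r)\le4DLv$, and (11) follows.

*Shorter vectors.* Let $1\le s\le k/u^2$. Let $x$ have random signs on a uniformly random set of $\lceil s\rceil$ distinct columns from $J$. Row $i$ has an entry of absolute value above $h/v$ in one of these columns with probability at least $1-(1-\pi_i)^s\ge\frac12\min\{1,s\pi_i\}$. In that case, at least one of the two signs of this column gives $|(\Phi x)_i|>h/v$.

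By (13), the expected number of such entries of $\Phi x$ is at least
$$\frac14\sum_i\min\{1,s\pi_i\}\ge\frac14\cdot\frac{su^2}k\cdot\rho r=\frac\rho4\,sLu^2.$$
Some $x$ has at least this many. By (1),
$$2D\varphi(s)\ge\|\Phi x\|\ge\frac hv\cdot\frac\rho4\,\varphi(sLu^2).$$
Thus $\varphi(sLu^2)/\varphi(s)\le Qu\,\varphi(kL)/\varphi(k)$, which is (12). ∎

Under the hypothesis of Theorem 2, there is for each large $k$ a $(2k,D)$-RIP matrix with $n=k^{10}$ and $r=k^{1+o(1)}$. It satisfies (10). We use these matrices in Lemmas 11 to 13.

**Lemma 11.** Under the hypothesis of Theorem 2, either $g(k)=k^{o(1)}$ or $g(k)=k^{1/2+o(1)}$.

*Proof.* In Lemma 10 we may take $\kappa=L$, so both $L$ and $Q$ are $k^{o(1)}$. By (11), and (12) with $s=1$,
$$uk^{-o(1)}\le g(u^2)\le g(k)\le uk^{o(1)}.$$
Taking $s=k/u^2$ in (12) gives $g(k/u^2)\le Qg(k)/u=k^{o(1)}$. If $u\le k^{1/4}$, then $g(u^2)\le g(k/u^2)$, and so $u\le k^{o(1)}$.

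Hence the sequence $a_k=\log g(k)/\log k$ has no limit point in $(0,1/4)$. By (1), $a_{k+1}-a_k\to0$. So either $a_k\to0$ or $\liminf a_k\ge1/4$. In the second case $g(t)\gtrsim t^{1/5}$. Then $g(k/u^2)=k^{o(1)}$ forces $u=k^{1/2-o(1)}$, and so $g(k)=k^{1/2+o(1)}$. ∎

### 4.2 Norms Close to $\ell_2$

Assume the hypothesis of Theorem 2 and that $g(k)=k^{1/2+o(1)}$. By (2), (3) and the Cauchy-Schwarz inequality,
$$N^{-o(1)}\|y\|_2\le\|y\|\le N^{o(1)}\|y\|_2\qquad(y\in\mathbb R^N).\tag{14}$$
We now replace the factors $N^{o(1)}$ by constants. Call $y\in\mathbb R^k$ *flat* if $\|y\|_2=1$ and $\|y\|_\infty\le k^{-1/3}$.

**Lemma 12.** For all large $k$, any two flat vectors $y,y'\in\mathbb R^k$ satisfy $\|y\|\le2D\|y'\|$.

*Proof.* Let $Y=\sum_ly_lV_l$ and $Y'=\sum_ly_l'V_l$. Here $\eta=k^{-1/2+o(1)}$. For $\lambda\ge0$, define the convex function $F_\lambda(z)=\sum_i(|z_i|-\lambda)_+$ on $\mathbb R^r$.

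The variables $Y(i)$ and $Y'(i)$ have the same variance, and their summands are bounded by $k^{-1/3}\eta$. By Theorem 5,
$$|\mathbb EF_\lambda(Y)-\mathbb EF_\lambda(Y')|\lesssim rk^{-1/3}\eta=k^{1/6+o(1)}.$$

Let $G$ be the matrix with columns $V_1,\dots,V_k$. If their indices are distinct, then the RIP and (14) give $\|G\|_{2\to2}\le k^{o(1)}$. In all cases $\|G\|_{2\to2}^2\le kr\eta^2$. Since repeats have probability at most $k^{-8}$, we get $\mathbb E\|G\|_{2\to2}^2\le k^{o(1)}$.

Let $\widetilde G$ be an independent copy of $G$, with columns $\widetilde V_l$, and let $\zeta\in[-1,1]^r$ be a subgradient of $F_\lambda$ at $Y$. Replacing $V_l$ by $\widetilde V_l$ decreases $F_\lambda(Y)$ by at most $y_l\langle\zeta,V_l-\widetilde V_l\rangle$. By Theorem 4,
$$\operatorname{Var}F_\lambda(Y)\le k^{-2/3}\,r\,\mathbb E\|G-\widetilde G\|_{2\to2}^2\le k^{1/3+o(1)}.$$
The same bound holds for $Y'$.

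Put $b=\eta\log k$. With probability $1-o(1)$, all of the following hold.

- The $k$ column indices are distinct.
- $\|Y\|_\infty$ and $\|Y'\|_\infty$ are at most $b$, by Hoeffding's inequality.
- $F_\lambda(Y)$ and $F_\lambda(Y')$ are within $k^{0.4}$ of their means at each of the $k^{0.1+o(1)}$ multiples $\lambda$ of $k^{-0.6}$ in $[0,b]$, by Chebyshev's inequality.

Fix such an outcome. Both $F_\lambda(Y)$ and $F_\lambda(Y')$ are $r$-Lipschitz in $\lambda$ and vanish for $\lambda\ge b$. So $F_\lambda(Y)\le F_\lambda(Y')+\Delta$ for all $\lambda\ge0$, with $\Delta=k^{0.4+o(1)}$. Since $T_t(z)=\min_{\lambda\ge0}(t\lambda+F_\lambda(z))$,
$$T_t(Y)\le T_t(Y')+\min\{\Delta,tb\}\qquad\text{for all }t.$$
Thus $Y$ is dominated by $(Y')^*+b(e_1+\dots+e_{\lceil\Delta/b\rceil})$, and
$$\|y\|\le\|Y\|\le\|Y'\|+b\,\varphi(\lceil\Delta/b\rceil)\le D\|y'\|+k^{-0.05+o(1)}.$$
By (14), $\|y'\|\ge k^{-o(1)}$, so the last term is at most $D\|y'\|$ for large $k$. ∎

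**Lemma 13.** For every $x$, we have $\|x\|_2/(2D^2)\le\|x\|\le2D^2\|x\|_2$.

*Proof.* Fix $s$, let $k$ be large, and take columns $a_1,\dots,a_s$ from $J$. For $x\in\mathbb R^s$, put $z=\sum_jx_ja_j\in\mathbb R^r$. Then $\|z\|_\infty\le s\eta\|x\|$, while $\|z\|_2\ge k^{-o(1)}\|x\|$ by (14). So for large $k$, the vector $z/\|z\|_2$ is flat in $\mathbb R^r$ for every nonzero $x\in\mathbb R^s$.

Lemma 12 in dimension $r$ gives $c>0$ with $c\|z\|_2\le\|z\|\le2Dc\|z\|_2$ for all these $z$. Hence
$$c\|z\|_2/D\le\|x\|\le2Dc\|z\|_2.$$
Taking $x=e_j$ shows that $1/(2D)\le c\|a_j\|_2\le D$. Now square the display and average over sign changes of $x$. This leaves $\|x\|$ fixed and replaces $\|z\|_2^2$ by $\sum_jx_j^2\|a_j\|_2^2$. The claim follows. ∎

Lemmas 11 and 13 prove Theorem 2.

### 4.3 Norms Close to $\ell_1$

Optimal RIP implies the hypothesis of Theorem 2. To finish Theorem 1, we may therefore assume that the norm has optimal RIP and that $g(k)=k^{o(1)}$.

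Let $c>0$ be a small constant, let $C_1$ be a sufficiently large one, and put $L_k=\lceil C_1\log k\rceil$. For every $k\ge2$ and every integer $L\ge L_k$, there is a $(2k,D)$-RIP matrix with $n=\lceil e^{cL}\rceil$ columns and, after adding zero rows, exactly $r=kL$ rows. It satisfies (10). Thus Lemma 10 applies with constant $\kappa$, and $Q\lesssim\log^3(2u)$.

**Lemma 14.** The function $g$ is steady, and $g\asymp w$ on $[1,\infty)$ for an admissible $w$.

*Proof.* First take $L=L_k$. We claim that $u$ is bounded. Since $u\le\sqrt k$, we may assume that $k$ is large. Suppose that $u$ exceeds a large constant, so that $Q\le\sqrt u$ and $\log u\ge1$. By (12), $g(sLu^2)\ge\sqrt u\,g(s)$ for $1\le s\le k/u^2$. Apply this at $s=(Lu^2)^i$ for $0\le i<N$, where $N=\lfloor\log(kL)/\log(Lu^2)\rfloor\ge1$. Together with (11), this gives
$$\frac{\log u\,\log k}{4\log(Lu^2)}\le\log g(kL)\le\log(Lu^2).$$
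If $u\ge L$, then $g(kL)\ge k^{1/12}$, contrary to $g(k)=k^{o(1)}$. If $u<L$, then $\log k\le36\log^2L_k$, which is false for large $k$. This proves the claim, and (11) now gives $g(k)\lesssim\log(ek)$.

Whenever $u$ is bounded, (12) and (1) imply
$$\frac{g(kL)}{g(k)}\lesssim\frac{g(sL)}{g(s)}\qquad(1\le s\le k).\tag{15}$$
For $s>k/u^2$ this follows from (1) alone.

Still with $L=L_k$, consider the right side of (15) at the powers $s=1,L,L^2,\dots$ that are at most $k$. There are at least $\log k/\log L$ of these ratios, and their product is at most $g(kL)\lesssim\log k$. So one of them is bounded. Hence $g(kL_k)\lesssim g(k)$, and $g$ is steady.

Now take any integer $L\ge L_k$. At $s=k/u^2$, inequality (12) gives $\sqrt u\lesssim g(k)/g(k/u^2)$. This first shows that $u\lesssim\log^2k$, and then, by steadiness, that $u\lesssim1$. So (15) holds for all such $L$. For $L<L_k$ its left side is bounded and its right side is at least $1$. Thus (15) holds uniformly for all positive integers $k$ and $L$.

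Put $f(j)=\log g(2^j)$. By (15), there is a constant $C_2$ with
$$f(b)+f(b+2l)\le2f(b+l)+C_2\qquad\text{for all integers }b,l\ge0.$$
On an integer interval $[p,q]$, let $\psi$ be the chord of $f$ minus $f$, and let $j$ maximize $\psi$. Suppose that $p$ is the endpoint nearer to $j$; the other case is symmetric. Then
$$2\psi(j)-C_2\le\psi(p)+\psi(2j-p)\le\psi(j),$$
so $\psi\le C_2$. The least concave majorant $\widetilde f$ of $f$ on $[0,\infty)$ therefore satisfies $f\le\widetilde f\le f+C_2$ at the integers. Also $0\le\widetilde f(z)\le z\log2$. So $w(t)=\exp\widetilde f(\log_2t)$ is admissible and $w\asymp g$. ∎

Lemma 14 determines the norm of indicator vectors. To determine the norm of all vectors, we pass through $\ell_1$.

**Lemma 15.** For every $k$ there are vectors $f_1,\dots,f_k$ such that $\|\sum_jx_jf_j\|_1\asymp\|x\|$ for all $x\in\mathbb R^k$, with constants independent of $k$.

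*Proof.* Fix $k\ge2$ and let $L\to\infty$. Put $t=\lceil r/\log r\rceil$ and $t'=\lceil r/\log^2r\rceil$. Split each column into a head, made of its $t$ entries of largest absolute value, and a tail. By (2), tail entries have absolute value at most $D/\varphi(t)$. By (4), the heads are covered by $e^{o(L)}$ balls of radius $1/(8k)$. There are at least $e^{cL}$ columns, so for large $L$ some $2k$ of them have their heads in one ball. Number these columns $1,\dots,2k$, and call their tails $q_1,\dots,q_{2k}$.

Let $\|x\|=1$ and $y=\sum_jx_j(q_{2j}-q_{2j-1})$. The vector $\sum_jx_j(e_{2j}-e_{2j-1})$ has norm in $[1,2]$, and its image is within distance $1/4$ of $y$. So $3/4\le\|y\|\le2D+1/4$.

By steadiness, $g(t')\asymp g(t)\asymp g(r)$. Hence $\varphi(t')\|y\|_\infty\lesssim k/\log r$, which is below $3/4$ for large $L$. Now (2) gives
$$\|y\|_1/g(r)\le\|y\|\le\|y\|_1/g(t')\lesssim\|y\|_1/g(r).$$
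Take $f_j=(q_{2j}-q_{2j-1})/g(r)$. ∎

**Lemma 16.** Let $Z_0,\dots,Z_m$ be independent, symmetric, bounded real random variables. Let $q_l$ be positive integers with $\sum_l1/q_l\le1$, and let $\widetilde Z_l$ be a sum of $q_l$ independent copies of $Z_l$. Then
$$\sum_l\frac{\mathbb E|\widetilde Z_l|}{q_l}\le5\,\mathbb E\Big|\sum_lZ_l\Big|.$$

*Proof.* Let $R=(\sum_lZ_l^2)^{1/2}$ and $N=\mathbb ER$, which we may assume is positive. Khintchine's inequality gives $N\le\sqrt2\,\mathbb E|\sum_lZ_l|$. We have $R\le|Z_l|+(\sum_{j\ne l}Z_j^2)^{1/2}$. By independence and Jensen's inequality, with $0/0=0$,
$$N=\sum_l\mathbb E\frac{Z_l^2}R\ge\sum_l\mathbb E\frac{Z_l^2}{|Z_l|+N}.$$
So the numbers $\mu_l=\mathbb E\min\{Z_l^2/N^2,|Z_l|/N\}$ sum to at most $2$.

Split each copy of $Z_l$ according to whether its absolute value exceeds $N$. Bound the sum of the small parts by its second moment, and the sum of the large parts by the triangle inequality. Using $\sqrt a\le1+a$, we get $\mathbb E|\widetilde Z_l|\le N(1+q_l\mu_l)$. Dividing by $q_l$ and summing gives at most $3N$, and $3\sqrt2<5$. ∎

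*Proof of Theorem 1.* By Theorems 2 and 6, Lemma 14 and (3), it remains to show that $\|x\|\gtrsim\sum_ix_i^*/g(i)$ under the assumptions of this subsection.

Let $x$ have at most $2^m$ nonzero entries. For $0\le l\le m$, let $I_l$ be the set of integers in $(2^{l-1},2^l]$, and put $q_l=2(l+1)^2$. Let $N=q_m2^m$, and apply Lemma 15 with $k=2N^3$. Let $U_1,\dots,U_N$ be independent, each a uniformly chosen $f_j$ with a random sign.

Their indices repeat with probability at most $1/(2N)$. For $z\in\mathbb R^N$ we always have $\|\sum_iz_iU_i\|_1\lesssim N\|z\|$. Therefore
$$\mathbb E\Big\|\sum_iz_iU_i\Big\|_1\asymp\|z\|\qquad(z\in\mathbb R^N).$$
Apply Lemma 16 to each coordinate of the vectors $Z_l=x_{2^l}^*\sum_{i\in I_l}U_i$, and sum over the coordinates. Since $\sum_lx^*_{2^l}\mathbf 1_{I_l}\le x^*$ entrywise, we obtain
$$\|x\|\gtrsim\sum_l\frac{x_{2^l}^*\,\varphi(q_l|I_l|)}{q_l}=\sum_l\frac{x_{2^l}^*\,|I_l|}{g(q_l|I_l|)}\gtrsim\sum_l\frac{2^lx_{2^l}^*}{g(2^l)}\ge\sum_i\frac{x_i^*}{g(i)}.$$
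The second $\gtrsim$ uses the steadiness of $g$. ∎

## 5 Applications in Functional Analysis

A space *satisfies the Johnson-Lindenstrauss lemma* if any $N$ of its points can be mapped linearly, with constant distortion, into one of its subspaces of dimension $O(\log N)$. Johnson and Naor [JN10] prove that the $k$-dimensional subspaces of such a space have Euclidean distortion at most $2^{2^{O(\log^*k)}}$. They also construct such a space that is not isomorphic to a Hilbert space. We can now say which parts of the principle suggested in [Upa14] hold.

**Corollary 17.** Let $X$ be the completion of the finitely supported sequences under a symmetric norm.

1. If $X$ has optimal RIP, then the following are equivalent: its norm is equivalent to $\|\cdot\|_2$; it is reflexive; it is super-reflexive; it satisfies the Johnson-Lindenstrauss lemma.
2. There is a continuum of pairwise inequivalent symmetric norms that have optimal RIP and none of these four properties.
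3. Suppose that $X$ has Rademacher type $p>1$ and that its norm is not equivalent to $\|\cdot\|_2$. Then for every $D$ there is $c>0$ such that, for infinitely many $k$, every $(k,D)$-RIP matrix with $k^{10}$ columns has at least $k^{1+c}$ rows.

*Proof.* A norm equivalent to $\|\cdot\|_2$ has all four properties. Let $w$ be admissible. By (5),
$$\sum_{i\le s}\frac1{w(i)}\le\frac1{w(s)}\sum_{i\le s}w(s/i)\lesssim\frac s{w(s)}.$$
With the dyadic intervals $I_l$ above, the rearrangement inequality therefore gives
$$\Big\|\sum_lc_l\mathbf 1_{I_l}\Big\|_w\ge\sum_l\frac{|c_l|\,|I_l|}{w(2^l)}\gtrsim\sum_l|c_l|\,\|\mathbf 1_{I_l}\|_w.$$
So the space contains a copy of $\ell_1$ and is not reflexive. Since $\ell_1^k$ has Euclidean distortion $\sqrt k$, the theorem of Johnson and Naor excludes the Johnson-Lindenstrauss lemma. Theorem 1 now gives part 1, and Example 1 gives part 2.

Type $p$ implies $\varphi(k)\lesssim k^{1/p}$, so part 3 is the contrapositive of Theorem 2. ∎

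## 6 Discussion and Open Problems

Among symmetric norms with optimal RIP, $\ell_2$ is isolated, while $\ell_1$ belongs to a family that extends a logarithmic factor away from it. Our results concern constant distortion and a single symmetric norm used in all dimensions. Three questions remain.

1. Which admissible Lorentz norms have an equivalent symmetric norm with $(k,1+\varepsilon)$-RIP matrices of $O_\varepsilon(k\log(en/k))$ rows, for every $\varepsilon>0$?
2. Theorem 2 gives only a necessary condition. Which norms with $\varphi(k)=k^{1-o(1)}$ admit $k^{1+o(1)}$ rows when $n$ is polynomial in $k$?
3. What is the analogue of Theorem 1 for unconditional bases that are not symmetric, or for low-rank matrices under unitarily invariant norms?
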